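# The exact minimax L₁-error for Poisson point process boundaries of mixed Sobolev smoothness in dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson point process with known intensity $n$ is observed below the graph of an unknown function on $[0,1]^d$. For every fixed $d\ge2$ and every periodic Sobolev ball of dominating mixed smoothness, we find the asymptotic minimax $L_1$-error, with an explicit constant. It equals $\sqrt{2/\pi}$ times the square root of Pinsker's risk, taken at a noise level which itself depends on this risk. We also prove a non-asymptotic result, valid for all $d\geq 1$. Over any linear space of dimension $k$, the minimax $L_1$-error lies between $(\ln2)k/n$ and $1.1\,k/n$. The lower value is reached exactly by the spaces spanned by non negative functions with disjoint supports, such as Geffroy's histograms.

**Key Words :** Boundary estimation, Poisson process, minimax constant, Pinsker's theorem, hyperbolic cross.

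## 1 Introduction.

The problem of recovering a function $f$ from random points scattered below its graph goes back to Geffroy [6], whose estimate keeps the highest point in each of $k$ cells. For a Poisson process with intensity $n$, Girard and Jacob [8] show that the $L_1$-error of this estimate is asymptotically normal. Samples are treated in [7]. The centering found in [8] is $k/n$, whatever $f$ is, provided that the cells are narrower than the optimal ones. At the optimal speed it is no longer explicit. This raises two questions. How small can the $L_1$-error be made at the optimal speed? And what becomes of the value $k/n$ when histograms are replaced by other spaces of functions?

Optimal speeds are known for many classes of boundaries [14, 12], and for their functionals [21, 22]. An exact constant is obtained in [13] for monotone boundaries and the Hausdorff distance, where the risk is governed by the largest empty region. We know of no explicit minimax constant for the $L_1$-error over a nonparametric class of boundaries. In Section 2 we give one, for periodic Sobolev balls of mixed smoothness in any fixed dimension $d\ge2$. We also bound the minimax error over every finite-dimensional linear space, and identify the spaces where it is smallest.

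In Gaussian white noise, the exact quadratic risk over an ellipsoid is given by Pinsker's theorem [17]. Its usual extensions rest on local asymptotic normality, which fails here since the Fisher information is infinite. The numerical factor that we obtain is twice the constant $0.442$ found by Opper and Haussler [16], with the replica method, for the Bayes error of the perceptron. Formulas of that kind are proved in [1] for Bayes risks and random designs with independent entries. Here the risk is a worst case, the basis is trigonometric, and the number of variables is fixed.

The proofs are in Section 3. They use an exact identity for the cumulative residual entropy [19] of the posterior, and a conditional central limit theorem for hyperbolic sums of Haar functions. Such sums are familiar from discrepancy theory [2]. We study them with Stein's method of local dependence [4] and with box norms [9]. The estimate is built by an iteration in the spirit of approximate message passing [18], with cross-fitting in place of the usual correction term.

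## 2 Main results.

The model is that of [20, 21, 22], in $d$ variables.

**(A1)** One observes a Poisson point process $N=\{(X_i,Y_i)\}$ with known intensity $n$ on
$$D_f=\{(x,y)\in[0,1]^d\times\mathbb R\mid y\le f(x)\},$$
where $f$ is integrable.

The minimax $L_1$-error over a class $\mathcal F$ is
$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\int|\hat f(x)-f(x)|\,dx,$$
the infimum being over all estimates. Let $\theta_\nu(f)$, $\nu\in\mathbb Z^d$, be the Fourier coefficients of $f$. The periodic Sobolev ball of mixed smoothness $\alpha$ is the set of real functions
$$W=\Big\{f\ \Big|\ \sum_\nu\omega_\nu^2|\theta_\nu(f)|^2\le Q\Big\},\qquad \omega_\nu=\prod_{c=1}^d\max(1,2\pi|\nu_c|)^\alpha .$$

**(A2)** The parameters $d\ge2$, $\alpha>0$ and $Q>0$ are fixed and known.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put
$$J=\int\frac{\Phi'^2}{\bar\Phi}=-\int\bar\Phi\ln\bar\Phi\approx0.903,\qquad \ell_n=\frac1{(d-1)!}\Big(\frac{\ln n}{\pi(\alpha+1)}\Big)^{d-1},$$
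and denote Pinsker's constant by
$$\Gamma=(Q(2\alpha+1))^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{\pi(\alpha+1)}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Theorem 1** *Under* **(A1)** *and* **(A2)**, *as $n\to\infty$,*
$$R_n(W)\sim\sqrt{\frac2\pi}\;\sigma_n,\qquad\text{where}\quad\sigma_n=\Gamma^{\frac{2\alpha+1}{2\alpha+2}}\Big(\frac{\ell_n}{Jn}\Big)^{\frac\alpha{\alpha+1}}.$$

The formula can be read as follows. Seen from an estimate with $N(0,\sigma^2)$ errors, the edge of the cloud of points has the profile $n\bar\Phi(y/\sigma)$. The Fisher information for the location of this profile is $nJ/\sigma$. Accordingly, $\sigma_n^2$ is Pinsker's risk at the noise variance $\sigma_n/(nJ)$.

**Theorem 2** *Assume* **(A1)**, *with any $d\ge1$ and $n>0$. For every linear space $V\subset L_1$ of finite dimension $k\geq 1$,*
$$(\ln2)\,\frac kn\le R_n(V)\le1.1\,\frac kn .$$
*Equality holds on the left if and only if $V$ has a basis of non negative functions with disjoint supports. The pointwise posterior median under the Lebesgue prior is minimax.*

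Optimality of Bayes rules in irregular parametric models is classical, see for instance [11]. What is new in Theorem 2 is the pair of bounds and the case of equality. For histograms with $k$ equal cells, the minimax rule is Geffroy's estimate raised by $(\ln 2)k/n$. The factor $1.1$ cannot be replaced by a number less than $1$.

The two theorems are linked. If $k_n^*$ is the sum of Pinsker's weights, defined in Section 3, then Theorem 1 reads
$$R_n(W)\sim\gamma\,\frac{k_n^*}{n},\qquad\gamma=\frac{\sqrt{2/\pi}}J\approx0.883 .$$

If only the points with $y\ge0$ are observed, as in [8], nothing changes for a class of non negative functions, since the missing points can be simulated. Theorem 1 thus applies in that setting to $b+W$, for $\alpha>1/2$ and a large enough constant $b$. Theorem 1 does not cover $d=1$ or isotropic classes. The estimate used in its proof searches a very large finite list, and no claim of computational efficiency is made.

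## 3 Proofs.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2([0,1]^d)$, and $Z$ for a standard normal variable independent of everything else. For a law on $\mathbb R$ with survival function $T$, let
$$\mathcal M(T)=\int\min(T,1-T),\qquad\mathcal E(T)=-\int T\ln T .$$
Thus $\mathcal M$ is the mean absolute deviation from the median, and $\mathcal M=\gamma\mathcal E$ for normal laws.

Consider first a linear model $f_\theta=\theta\cdot\varphi$, where $\varphi=(\varphi_1,\dots,\varphi_k)$ is a basis of $V\subset L_1$. The $x$ such that $\varphi(x)=0$ play no role and are discarded. The prior is either $\bigotimes_l N(0,\tau_l^2)$, in which case $\|f_\theta\|_\tau^2=\sum\theta_l^2/\tau_l^2$, or Lebesgue measure, in which case $\|\cdot\|_\tau=0$.

The measures $e^{n\int f}P_f$ and $e^{n\int g}P_g$ coincide on the configurations lying below $\min(f,g)$. As in [20], the posterior density is therefore
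$$q_N(\theta)\propto\exp\Big(-n\int f_\theta-\tfrac12\|f_\theta\|_\tau^2\Big)\quad\text{on}\quad\mathcal P=\{\theta\mid f_\theta(X_i)\ge Y_i\text{ for all }i\}.$$
It is log-concave. For each $r$, finitely many points lie above $-r|\varphi|$, so that $\mathcal P$ is locally a polyhedron, with the true parameter in its interior. Almost surely, the recession cone of $\mathcal P$ is $\{\theta\mid f_\theta\ge0\text{ a.e.}\}$, on which $\int f_\theta>0$ for $\theta\ne0$. Hence $q_N$ is proper and has exponential tails for both priors.

Denote by $\langle\cdot\rangle$ the posterior expectation, by $\bar f$ the posterior mean, and by $T_x$ and $p_x$ the posterior survival function and density of $f(x)$. With the Gaussian prior, $E$ refers to the joint law of $(\theta,N)$, and
$$E\,G(\theta,N)=E\langle G(\cdot,N)\rangle\qquad\text{for all }G\ge0.\tag{3.1}$$
With the Lebesgue prior, $E$ refers to the true value $\theta=0$. Then (3.1) still holds if $G$ is invariant under simultaneous shifts of $\theta$ by $a$ and of the points by $f_a$. Indeed, $q_N(\theta')P_\theta(dN)$ is symmetric in $(\theta,\theta')$, whence
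$$E_0\langle G\rangle=\int E_\theta[G(\theta,N)q_N(0)]\,d\theta=\int E_0[G(0,N)q_N(-\theta)]\,d\theta=E_0G(0,N).$$

**Lemma 3.1** *For both priors,* $\displaystyle\ n\,E\int\mathcal E(T_x)\,dx=k-E\|f-\bar f\|_\tau^2$.

**Proof :** The divergence theorem on $\mathcal P$, applied to the field $(\theta-\langle\theta\rangle)q_N(\theta)$, gives
$$\sum_ir_i\,(\bar f(X_i)-Y_i)=k-\langle\|f-\bar f\|_\tau^2\rangle,\tag{3.2}$$
where $r_i$ is the integral of $q_N/|\varphi(X_i)|$ over the face $\{f_\theta(X_i)=Y_i\}$. All the terms on the left are non negative.

Adding a point $(x,y)$ to $N$ conditions the posterior on $f(x)\ge y$. The term of (3.2) attached to this point is thus
$$\frac{p_x(y)}{T_x(y)^2}\int_y^\infty T_x .$$
By Mecke's formula [15] and (3.1), the expectation of the left side of (3.2) is
$$n\,E\iint\frac{p_x(y)}{T_x(y)}\Big(\int_y^\infty T_x\Big)dy\,dx=n\,E\int\mathcal E(T_x)\,dx.\qquad∎$$

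**Lemma 3.2** *Every log-concave density satisfies $(\ln2)\,\mathcal E\le\mathcal M\le1.1\,\mathcal E$. Equality on the left characterizes the exponential laws on half-lines $[a,\infty)$.*

**Proof :** If $p$ is the density, $I(u)=p(T^{-1}(u))$ is positive and concave on $(0,1)$, and
$$\mathcal M=\int_0^1\frac{\min(u,1-u)}{I(u)}du,\qquad\mathcal E=\int_0^1\frac{-u\ln u}{I(u)}du .$$
The function $\min(1,1/u-1)+(\ln2)\ln u$ has integral zero, and it is first negative and then positive. Its integral against the non decreasing function $u/I(u)$ is $\mathcal M-(\ln2)\mathcal E$. This is non negative, and vanishes only if $u/I(u)$ is constant, that is, for exponential laws.

Next, $G(u)=-1.1\,u\ln u-\min(u,1-u)$ is negative on an interval $(u_1,u_2)$ with $0<u_1<u_2<1$, and non negative elsewhere. Replacing $I$ by the affine function equal to it at $u_1$ and $u_2$ can only decrease $\int G/I$. So it suffices to prove $\int G/I\geq0$ for $I=1-a(1-u)$ and for $I=1-au$, with $0\le a\le1$. We expand in powers of $a$. In the first case the coefficients are
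$$\int_0^1G(u)(1-u)^ldu=\frac{1.1\,(\frac12+\frac13+\dots+\frac1{l+2})-(1-2^{-l-1})}{(l+1)(l+2)}\ge0 .$$
In the second case they are $(1.1-c_l)/(l+2)^2$, where $c_l=(1-2^{-l-1})(l+2)/(l+1)$. We have $c_0=1$, $c_1=9/8$ and $c_l\le75/64$ for all $l$. The constant term is $1/40$, while the negative coefficients have total modulus at most
$$\frac1{360}+\Big(\frac{75}{64}-1.1\Big)\sum_{l\ge4}l^{-2}<0.024.\qquad∎$$

The next four lemmas prepare Theorem 1, and **(A2)** is in force. Write $\sigma=\sigma_n$ and $\varepsilon=\sigma/(nJ)$. Pinsker's weights are $\lambda_\nu=(1-\kappa\omega_\nu)_+$, where $\kappa$ is the unique solution of $\varepsilon\sum\omega_\nu\lambda_\nu=\kappa Q$. Their sum is $k_n^*$. Let $V$ be the space of real trigonometric polynomials with frequencies in $\{\kappa\omega_\nu<1\}$, let $k=\dim V$, and let $m=\lfloor\log_2\kappa^{-1/\alpha}\rfloor$. The classical count
$$\#\{\nu\mid\omega_\nu\le t^\alpha\}\sim\frac{t(\ln t)^{d-1}}{\pi^d(d-1)!}\tag{3.3}$$
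gives
$$\sum\lambda_\nu\sim\frac{\alpha k}{\alpha+1},\qquad\kappa^2Q=\varepsilon\sum\lambda_\nu(1-\lambda_\nu)\sim\frac{\varepsilon\alpha k}{(\alpha+1)(2\alpha+1)},\qquad k\sim\frac{\ell_n\kappa^{-1/\alpha}}\pi .$$
Consequently,
$$\kappa^2Q+\varepsilon\sum\lambda_\nu^2=\varepsilon\sum\lambda_\nu\sim\Gamma(\varepsilon\ell_n)^{\frac{2\alpha}{2\alpha+1}}=\sigma^2,\qquad\kappa\asymp\sigma,\qquad k\asymp n\sigma\asymp2^mm^{d-1}.\tag{3.4}$$

A *multiplier* is an operator $B:L_2\to V$ which multiplies $\theta_\nu$ by a number $b_\nu=b_{-\nu}\in[0,1]$. Its kernel satisfies $\|B(x,\cdot)\|^2=\sum b_\nu^2\le k$. The orthogonal projection $\Pi$ on $V$ and the filter $\Lambda$ with weights $\lambda_\nu$ are multipliers.

We also need the Haar decomposition. Let $E_i^c$ be the operator which averages over the binary digits of $x_c$ of rank greater than $i$. Put $\Delta_0^c=E_0^c$ and $\Delta_i^c=E_i^c-E_{i-1}^c$. For $j\in\mathbb N^d$, with $|j|=\sum j_c$, the *block* $h_j=\prod_c\Delta^c_{j_c}h$ is a combination of $\asymp2^{|j|}$ Haar functions with disjoint supports. Haar functions are normalized in $L_2$, and inequalities between multi-indices are coordinatewise. Set
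$$[g,h]=\sum_jg_jh_j,\qquad S(h)=[h,h]^{1/2}.$$
Then $\|S(h)\|=\|h\|$ and $|S(g)-S(h)|\le S(g-h)$.

Let $\Pi_L$ be the projection on the blocks with $|j|\le m+L$, and $\beta=\min(\alpha,1/4)$. Two standard inequalities will be used (see [5] for background):
$$\|h\|_4+\|S(h)\|_4\le C2^{m/4}\|h\|\quad\text{for }h\in V,\tag{3.5}$$
$$\|h-\Pi_Lh\|^2\le C4^{-\beta L}\sum_\nu\max(1,\kappa\omega_\nu)^2|\theta_\nu(h)|^2.\tag{3.6}$$
The first follows from the embedding $H^{1/4}\subset L_4$, applied in each variable, and from the Littlewood–Paley inequality. The second follows by tensorizing the univariate bound $\sum_i4^{\beta i}\|\Delta_ih\|^2\le C\|h\|^2_{H^\beta}$.

Call $h$ a *shell function of level* $M\le2m$ if $|h_j|\le m^{-(d-1)/2}$ for all $j$, and $h_j=0$ unless $j>0$ and $|j|=M$.

**Lemma 3.3** *For each $d\ge2$ there is $\eta_d(m)$, tending to $0$ as $m\to\infty$, with the following property. Let $r\in\mathbb N^d$, and let $h$ be a shell function whose non zero blocks satisfy $j>r$. If each $G_c$ is real and depends on $x_c$ only through its first $r_c$ digits, then*
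$$\Big|\int h\prod_{c=1}^dG_c\Big|\le\eta_d(m)\prod_c\|G_c\|_{2^d}.$$

**Proof :** For $p=2^d$, the box norm is defined by
$$\|h\|_\square^p=\iint\prod_{v\in\{0,1\}^d}h(x_1^{v_1},\dots,x_d^{v_d})\,dx^0dx^1 .$$
We have $\|h\|_\square\le\|h\|_p$. The Gowers–Cauchy–Schwarz inequality [9] states that the same integral, with a different function at each vertex $v$, is bounded by the product of their box norms.

Let $\eta_d(m)$ be the supremum of $\|h\|_\square$ over shell functions. Fix the first $r_c$ digits of each $x_c$. On the resulting cell, once rescaled, $h$ is a shell function and $G_c$ does not depend on $x_c$. Place $h$ at the vertex $0$, $G_c$ at the $c$-th unit vector, and $1$ elsewhere. Averaging over the cells with Hölder's inequality gives the stated bound. It remains to show that $\eta_d(m)\to0$.

Expanding the products gives a Hanner-type inequality (compare [10]):
$$\tfrac12\big(\|g+h\|_\square^p+\|g-h\|_\square^p\big)\le\sum_i\binom p{2i}\|g\|_\square^{p-2i}\|h\|_\square^{2i}\le\big(\|g\|_\square^2+p\|h\|_\square^2\big)^{p/2}.$$
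By Minkowski's inequality, dyadic martingale differences $D_i$ therefore satisfy
$$\Big(E\big\|\textstyle\sum D_i\big\|_\square^p\Big)^{2/p}\le p\sum\big(E\|D_i\|_\square^p\big)^{2/p}.\tag{3.7}$$
The scalar version, applied in each variable, gives for every even $p$
$$\|h\|_p^2\le p^d\sum_j\|h_j\|_p^2.\tag{3.8}$$
In particular, shell functions are bounded in every $L_p$, $p<\infty$.

If $d=2$, the box norm is the Schatten 4-norm of the operator with kernel $h$. The blocks of a shell function have distinct $j_1$ and distinct $j_2$, so $\|h\|_\square^4=\sum\|h_j\|_\square^4\le2/m$.

Let $d\ge3$ and assume that $\eta_{d-1}(m)\to0$. For fixed $x_d=t$, the function $g_{i,t}=\sqrt m\,\Delta_i^dh(\cdot,t)$ is a shell function of $d-1$ variables, of level $M-i$. With now $p=2^{d-1}$, we have $\|h\|_\square^{2p}=\iint\|h(\cdot,t)h(\cdot,t')\|_\square^p\,dt\,dt'$. Using (3.7) in $t$ and then in $t'$ yields
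$$\|h\|_\square^4\le\frac{p^2}{m^2}\sum_{i,i'\le2m}\ \sup_{t,t'}\|g_{i,t}\,g_{i',t'}\|_\square^2 .$$
The terms are bounded, so those with $|i-i'|<\delta m$ contribute $O(\delta)$. It suffices to prove that $\|gg'\|_\square\to0$ uniformly when the level of $g$ exceeds that of $g'$ by at least $\delta m$.

Group the blocks of $g$ into $O_\delta(1)$ cubes $r+\{1,\dots,\lfloor\delta m/d\rfloor\}^{d-1}$. If such a cube contains a non zero block of $g$, no non zero block of $g'$ satisfies $j>r$. Hence $g'=\sum_cg'_c$, where $g'_c$ is a shell function depending on $x_c$ only through its first $r_c$ digits. The induction hypothesis gives
$$\Big|\int gg'\prod_{c<d}G_c\Big|\le C_\delta\,\eta_{d-1}(m)\prod_c\|G_c\|_{2p}$$
whenever $G_c$ does not depend on $x_c$. For fixed $x^1$, the integral defining $\|gg'\|_\square^p$ has this form, since each factor with $v\ne0$ omits a coordinate of $x^0$. Integration in $x^1$, with Hölder's inequality and (3.8), completes the induction. ∎

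Fix $\rho\in(0,1/4)$. From now on constants may depend on $\rho$, except those in the terms written $O(\rho)$. Approximating $\Phi'/(J\bar\Phi)$ in $L_2(\bar\Phi\,dy)$, choose a smooth compactly supported $\psi$ such that
$$E\psi(Z)=1,\qquad\int\psi^2\bar\Phi\le(1+\rho)/J.\tag{3.9}$$
Define
$$\Psi(t,s)=s\int_{-\infty}^{t/s}\psi,\qquad\Psi(t,0)=0,\qquad R(t,s)=\Psi(t,s)-t-sE\Psi(Z,1).$$
Both functions are Lipschitz on $\mathbb R\times[0,\infty)$, and $E[ZR(sZ,s)]=0$.

Let $\mathcal K_L$ be the convex set of the functions whose Haar coefficients are bounded by $L\sigma/\sqrt k$, and whose blocks vanish unless $j>0$ and $\big||j|-m\big|\le L$. Let $\mathcal D(e)$ be the Wasserstein distance of order one between the laws of $(e,S(e))$ and $(S(e)Z,S(e))$, the functions being evaluated at a uniform point of $[0,1]^d$.

**Lemma 3.4** *Let $L$ be fixed. Uniformly in $e,h\in\mathcal K_L$,*

(i) *$\mathcal D(e)=o(\sigma)$,*

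(ii) *$(h,R(e,S(e)))=o(\sigma^2)$,*

(iii) *$S(e)$ is at $L_2$-distance $o(\sigma)$ from a set $\mathcal S$ of $\exp(o(k))$ non negative functions which does not depend on $e$.*

**Proof :** Divide all functions by $\sigma$. Each is then a bounded linear combination of $2L+1$ shell functions. Fix $\delta\in(0,1)$, let $b=\lceil\delta m\rceil$, and consider the cubes $r+\{1,\dots,b\}^d$, $r\in b\mathbb N^d$, which meet the layer $\big||j|-m\big|\le L$. There are $O(\delta^{1-d})$ of them, and $O(\delta^{2-d})$ with a given value of $r_c$.

Let $h^r$ be the sum of the blocks of $h$ in the cube $r$, and $\tilde e^r$ the sum of the blocks of $e$ with $j>r$. Both sums have $O((\delta m)^{d-1})$ terms, all with $j_c\le r_c+Cb$. By (3.8), their $L_p$ norms are $O(\delta^{(d-1)/2})$.

Put $E_r=\prod_cE^c_{r_c}$. Suppose that $U_r$ depends on the first $r_c+Cb$ digits of each $x_c$, and that $\|U_r\|=O(\delta^{d-1})$. Then
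$$\Big\|\sum_r(U_r-E_rU_r)\Big\|^2=O(\delta).\tag{3.10}$$
To see this, write $I-E_r=\sum_c(I-E^c_{r_c})\prod_{c'<c}E^{c'}_{r_{c'}}$. For a given $c$, the terms attached to $r$ and $r'$ are orthogonal when $|r_c-r'_c|\ge Cb$. There remain $O(\delta^{3-2d})$ pairs, each contributing $O(\delta^{2d-2})$.

Take $U_r=[e^r,e]$ in (3.10). It shows that $S(e)^2$ is within $O(\sqrt\delta)$ of a sum of $O_\delta(1)$ bounded non negative step functions, each on a fixed partition with at most $2^{m+L}$ cells. Round their values and take the square root. We obtain $\exp(O_\delta(2^m))$ functions, one of which is within $O(\delta^{1/4})$ of $S(e)$. Since $2^m=o(k)$, (iii) follows on letting $\delta\to0$ slowly.

Distinct blocks with indices $>r$ are orthogonal under $E_r$, so $E_r(h^r\tilde e^r)=E_r[h^r,e]$. Two applications of (3.10) give
$$\Big\|\sum_rh^r\tilde e^r-[h,e]\Big\|=O(\sqrt\delta).\tag{3.11}$$
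For real $t,t_1,t_2$, set $U=te+t_1[e,e]+t_2[h,e]$. This is a sum over $j$, and we let $\tilde U^r$ be its part with $j>r$. Then $\tilde U^r=t\tilde e^r+O(\delta^{d-1})$. Every other term has $j_c\le r_c$ for some $c$, so that Lemma 3.3, applied to real and imaginary parts, gives $\int h^r\exp(i(U-\tilde U^r))\to0$. Subtracting these integrals and using Taylor's formula,
$$\int h\exp(iU)=it\int\sum_rh^r\tilde e^r\exp(iU)+O(\delta^{(d-1)/2})+o(1).$$
As $\delta$ is arbitrary, (3.11) yields
$$\int(h-it[h,e])\exp(iU)\to0 .$$
In the same way, $\int(e-it[e,e])\exp(iU)\to0$.

Consider any sequence of pairs $(e,h)$, and a subsequence along which $(e,h,[e,e],[h,e])$ converges in law, say to $(e^*,h^*,v,w)$. All moments converge, by (3.8). The last two limits mean that, for all $t$,
$$E[(e^*-itv)\exp(ite^*)\mid v,w]=0,\qquad E[(h^*-itw)\exp(ite^*)\mid v,w]=0 .$$
The first equation says that $e^*$ is $N(0,v)$ given $(v,w)$, which proves (i). The second then says that $E(h^*\mid e^*,v,w)=we^*/v$ on $\{v>0\}$. Since $R(0,0)=0$ and $E[ZR(sZ,s)]=0$, we get $E[h^*R(e^*,\sqrt v)]=0$, which proves (ii). ∎

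We now let $L=L_n\le\ln\ln m$ tend to infinity so slowly that the conclusions of Lemma 3.4 hold on $\mathcal K_{2L}\supset2\mathcal K_L$. A random function $e$ is called *diffuse* if $E\|e\|^2=O(\sigma^2)$ and $E\operatorname{dist}(e,2\mathcal K_L)=o(\sigma)$, distances being taken in $L_2$.

Let $h^\sharp$ be obtained by rounding the Haar coefficients of $\Pi_Lh$ towards zero, to multiples of $L\sigma/\sqrt k$. Clearly $\|h-h^\sharp\|\le\|h\|$. Put $\mathcal H=\{h^\sharp\mid\|h\|\le L^{1/4}\sigma\}$.

**Lemma 3.5**

(i) *$\ln|\mathcal H|=o(k)$. If the sum in (3.6) is $O(\sigma^2)$, then $h^\sharp\in\mathcal H$ for large $n$, and $\operatorname{dist}(h-h^\sharp,\mathcal K_L)=o(\sigma)$.*

(ii) *Let $e\in V$ be random, with $E\|e\|^2=O(\sigma^2)$ and $E(e,H)^4=O(\sigma^4/k^2)$ uniformly over the Haar functions $H$. Then $E\operatorname{dist}(e,\mathcal K_L)=o(\sigma)$.*

(iii) *There is a set $\mathcal W\subset V$ with $\ln|\mathcal W|=o(k)$ such that, for every diffuse $e$,*
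$$E\mathcal D(e)+E\operatorname{dist}(S(e),\mathcal S)+E\operatorname{dist}\big(\Pi(\Psi(e,S(e))-e),\mathcal W\big)=o(\sigma).$$

**Proof :** An element of $\mathcal H$ is coded by an integer vector of length $p=O(2^Lk)$ and $\ell_1$ norm at most $r=kL^{-3/2}$. The number of such vectors is at most $u^{-r}((1+u)/(1-u))^p$ for any $u\in(0,1)$. The choice $u=4^{-L}$ gives $\ln|\mathcal H|=o(k)$.

Delete from $\Pi_Lh-h^\sharp$ the blocks which are not allowed in $\mathcal K_L$, and call the result $h^\flat$. The deleted blocks carry $O(k(2^{-L}+2^L/m))$ coefficients, each bounded by $L\sigma/\sqrt k$. Thus, uniformly in $h$,
$$h^\flat\in\mathcal K_L,\qquad\|\Pi_Lh-h^\sharp-h^\flat\|=o(\sigma),\qquad\|h^\flat\|^2\le(h,h^\flat).\tag{3.12}$$
Together with (3.6), this gives (i).

Proof of (ii). By (3.6) and (3.12), it is enough to show that $E\|e^\sharp\|^2=o(\sigma^2)$. The blocks with $|j|>m+\log_2L$ contribute $o(\sigma^2)$, by (3.6). The others carry $O(Lk)$ coefficients, each of which contributes $O(\sigma^2/(kL^2))$ by the bound on the fourth moments.

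Proof of (iii). The three quantities are Lipschitz functions of $e$. We may therefore replace $e$ by its projection on $2\mathcal K_L$, and Lemma 3.4 handles the first two. Let $h=R(e,S(e))$. Lemma 3.4(ii) and (3.12) give $\|h^\flat\|=o(\sigma)$, hence $\|\Pi_Lh-h^\sharp\|=o(\sigma)$. By (3.6) and duality, the operator norm of $\Pi(I-\Pi_L)$ tends to zero. Finally, $E(\|h\|;\|h\|>L^{1/4}\sigma)=o(\sigma)$. So $\mathcal W=\Pi(\mathcal H+E\Psi(Z,1)\,\mathcal S)$ is suitable. ∎

The last lemma extracts from the point process a list of functions. One of them behaves, to second order, like an observation of $f$ in white noise with variance $\varepsilon$.

**Lemma 3.6** *From a process with intensity $(1-\rho)n$, one can construct a list $\mathcal L\subset V$, with $\ln|\mathcal L|\le\rho^3k$ for large $n$, having the following property. For each $f\in W$ there is a centered random $\xi\in V$ such that, uniformly in $f$ and in the multiplier $B$,*

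(i) *$E\operatorname{dist}(\Pi f+\xi,\mathcal L)=o(\sigma)$,*

(ii) *$E\|B\xi\|^2\le(1+O(\rho))\,\varepsilon\sum b_\nu^2+o(\sigma^2)$,*

(iii) *$E\operatorname{dist}(\Lambda\xi,\mathcal K_L)=o(\sigma)$.*

**Proof :** We first define $\xi$ by a recursion which uses $f$. We then imitate this recursion without knowing $f$.

*Starting point.* Let $M\ge1$. There are $k'\sim M^{-1/\alpha}k$ frequencies with $M\kappa\omega_\nu\le1$. Round the corresponding real Fourier coefficients of $f$ towards zero, to multiples $z_\nu M\kappa/\sqrt{k'}$, and discard the other ones. The resulting function $f^\circ$ satisfies $f-f^\circ\in W$ and $\|f-f^\circ\|^2\le(Q+1)M^2\kappa^2$. Since $\sum(M\kappa\omega_\nu z_\nu)^2\le Qk'$, the number of possible $f^\circ$ is at most
$$e^{Qk'}\prod_\nu\sum_{z\in\mathbb Z}e^{-(M\kappa\omega_\nu z)^2}\le e^{Qk'}\prod_\nu\frac3{M\kappa\omega_\nu}\le e^{Ck'},$$
by (3.3), with $C$ independent of $M$. Choose $M$ so that $Ck'\le\rho^3k/2$ for large $n$. Put
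$$e^\circ=(f-f^\circ)-(f-f^\circ)^\sharp,\qquad e^\bullet=(f-\Lambda f)-(f-\Lambda f)^\sharp .$$
By Lemma 3.5(i), both functions are at distance $o(\sigma)$ from $\mathcal K_L$. Moreover $\|e^\bullet\|^2\le\kappa^2Q$, and $\|e^\circ\|\le M_0\sigma$ for a constant $M_0\ge1$.

*The recursion.* Choose integers $t_0$ and $K$ with $M_0^{2^{1-t_0}}\le1+\rho$ and $K\ge t_0/\rho$. Thin the process into independent processes $N_1,\dots,N_K$ with intensity $n'=(1-\rho)n/K$. For functions $e$ and $s>0$, and $z=(x,y)$, define
$$u_{e,s}(z)=\psi\Big(\frac{y-f(x)+e(x)}{s(x)}\Big),\qquad\xi^a(e,s)=\frac1{n'}\int_{D_f}u_{e,s}(z)\,\Pi(x,\cdot)\,(N_a(dz)-n'dz).$$
For $A\subset\{1,\dots,K\}$ with $|A|=K-t_0$, let $e_A=e^\circ$. For larger sets, let
$$\xi_A=\frac1{|A|}\sum_{a\in A}\xi^a(e_{A\setminus a},s_{A\setminus a}),\qquad e_A=e^\bullet-\Lambda\xi_A,$$
where always $s_A=S(e_A)+\sigma/\ln m$. The objects indexed by $A$ depend only on the $N_a$, $a\in A$. In particular $\xi_A$ is centered. We take $\xi=\xi_{\{1,\dots,K\}}$.

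If $(e,s)$ is independent of $N_a$, the Poisson isometry gives
$$E\|B\xi^a(e,s)\|^2=\frac{\sum b_\nu^2}{n'}\,E\int_{D_f}u_{e,s}^2,\tag{3.13}$$
and likewise for differences. Differentiating $u_{e,s}$ in $e$ and $s$ shows that, at each $x$,
$$\int(u_{e,s}-u_{e',s'})^2dy\le C\min\Big(\zeta,\frac{\zeta^2}{\min(s,s')}\Big),\qquad\zeta=|e-e'|+|s-s'|.\tag{3.14}$$
Since $\int u_{e,s}^2dy\le Cs$ and $k/n\asymp\sigma$, induction yields $E\|e_A\|^2=O(\sigma^2)$.

*The $e_A$ are diffuse.* Consider one of the terms $\xi^a(e,s)$. By (3.13) and (3.14), replacing $s$ by $\min(s,M'\sigma)$ changes it by $O(\sigma^2/M')$ in mean square. After this replacement, the formula for the fourth moment of a Poisson integral and (3.5) give
$$E(\Lambda\xi^a,H)^4\le C\Big(\frac{M'\sigma}n\Big)^2+C\frac{M'\sigma}{n^3}\|\Lambda H\|_4^4=O(\sigma^4/k^2).$$
Apply Lemma 3.5(ii), let $M'\to\infty$, and use the convexity of $\mathcal K_L$. We obtain $E\operatorname{dist}(\Lambda\xi_A,\mathcal K_L)=o(\sigma)$. This proves (iii), and shows that every $e_A$ is diffuse.

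*Cross terms.* Let $\nabla_z^b$ be the change caused by adding the point $z\in D_f$ to $N_b$. Let $I_t$ be the maximum of $n\int_{D_f}E\|\nabla_z^be_A\|^2dz$ over $b$ and over the sets with $|A|=K-t_0+t$. Then $I_0=0$.

In $\nabla_z^b\xi_A$, the term $a=b$ is proportional to $u(z)\Pi(x,\cdot)/n'$ and contributes $O(k\sigma/n)=O(\sigma^2)$ to $I_t$. By (3.13) and (3.14), the other terms contribute $O(I_{t-1}\ln m)$. Hence $I_t=O(\sigma^2(\ln m)^{t_0})$ for $t\le t_0$.

Let $\xi^a$ and $\xi^b$ be two distinct terms of $\xi_A$, with integrands $u^a$ and $u^b$. Mecke's formula, used for $N_a$ and then for $N_b$, gives
$$E(B\xi^a,B\xi^b)=\iint_{D_f^2}B^2(x,x')\,E\big[\nabla^b_{z'}u^a(z)\,\nabla^a_zu^b(z')\big]\,dz\,dz',$$
where $B^2(x,x')$ is the kernel of the operator $B^2$. For $h\in V$, the Cauchy–Schwarz inequality and (3.5) show that
$$\int|B^2(x,x')|\,(|h|+S(h))^2(x)\,dx\le C\sqrt k\,2^{m/2}\|h\|^2 .$$
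Bound the product of the two differences by the sum of their squares. Then use (3.14) and the last inequality, with $h=\nabla^b_{z'}e_{A\setminus a}$ or $h=\nabla^a_ze_{A\setminus b}$. As $d\ge2$, we get
$$|E(B\xi^a,B\xi^b)|\le C\frac{\sqrt k\,2^{m/2}\ln m}{n\sigma}\max_tI_t=O\Big(\frac{\sigma^2(\ln m)^{t_0+1}}{m^{(d-1)/2}}\Big)=o(\sigma^2).$$

*Proof of* (ii). The function $(t,s)\mapsto s\int_{-\infty}^{t/s}\psi^2$ is Lipschitz. By Lemma 3.5(iii) and (3.9),
$$E\int_{D_f}u_{e_A,s_A}^2=\Big(\int\psi^2\bar\Phi\Big)E\int S(e_A)+o(\sigma)\le\frac{1+\rho}JE\|e_A\|+o(\sigma).$$
Let $\mu_t$ be the upper limit of $\sup_f(E\|e_A\|^2)^{1/2}/\sigma$ for $|A|=K-t_0+t$, and let $c_\rho=(1+\rho)/(1-\rho)^2$. Since $|A|n'\ge(1-\rho)^2n$, we obtain
$$E\|B\xi_A\|^2\le c_\rho\,\mu_{t-1}\,\varepsilon\sum b_\nu^2+o(\sigma^2).$$
With $B=\Lambda$ and (3.4), this gives $\mu_t^2\le\max(1,c_\rho\mu_{t-1})$. Hence $\mu_t\le c_\rho M_0^{2^{-t}}$, so that $\mu_{t_0-1}\le(1+\rho)c_\rho$, and (ii) follows.

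*Proof of* (i). For functions $g$, $s>0$ and $w\in V$, consider the statistic
$$F^a(g,s,w)=\Pi g-w+\frac1{n'}\sum_{(X,Y)\in N_a}\psi\Big(\frac{Y-g(X)}{s(X)}\Big)\Pi(X,\cdot).$$
Computing the compensator of the sum shows that
$$F^a(g,s,w)=\Pi f+\xi^a(f-g,s)+\Pi\big(\Psi(f-g,s)-(f-g)\big)-w.\tag{3.15}$$
A *tuning* consists of a possible value of $f^\circ$, two elements $h_0,h_1$ of $\mathcal H$, and, for each $A$, elements $\tilde s_A\in\mathcal S+\sigma/\ln m$ and $w_A\in\mathcal W$. Given a tuning, set $g_A=f^\circ+h_0$ for $|A|=K-t_0$, and for larger sets
$$F_A=\frac1{|A|}\sum_{a\in A}F^a(g_{A\setminus a},\tilde s_{A\setminus a},w_{A\setminus a}),\qquad g_A=h_1+\Lambda F_A .$$
Let $\mathcal L$ be the list of the outputs $F_{\{1,\dots,K\}}$ of all tunings. It depends on the data only, and $\ln|\mathcal L|\le\rho^3k/2+o(k)$.

Consider the tuning made of the true $f^\circ$, of $h_0=(f-f^\circ)^\sharp$ and $h_1=(f-\Lambda f)^\sharp$, and of the elements $\tilde s_A$ and $w_A$ nearest to $s_A$ and to $\Pi(\Psi(e_A,s_A)-e_A)$. It is random, but $\tilde s_A$, $w_A$ and $g_A$ depend only on the $N_a$, $a\in A$, so that (3.13) applies. We claim that
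$$E\|f-g_A-e_A\|=o(\sigma).$$
This is trivial for $|A|=K-t_0$. Suppose that it holds for the sets $A\setminus a$. In (3.15), the noise term then differs from $\xi^a(e_{A\setminus a},s_{A\setminus a})$ by $o(\sigma)$ in mean, by (3.13) and the first bound of (3.14). The last two terms together are $o(\sigma)$ in mean, by Lemma 3.5(iii) and because $\Psi$ is Lipschitz. Hence $E\|F_A-\Pi f-\xi_A\|=o(\sigma)$. This proves the claim for $A$, and also (i). ∎

**Proof of Theorem 1.** *Upper bound.* Split $N$ into a process with intensity $(1-\rho)n$, which provides $\mathcal L$, and an independent process $N_0$ with intensity $\rho n$. Let $\mathcal G=\mathcal H+\Lambda\mathcal L$.

By Lemma 3.6, $E\operatorname{dist}(f-e,\mathcal G)=o(\sigma)$, where $e=e^\bullet-\Lambda\xi$ is diffuse. By (3.4), $E\|e\|^2\le(1+O(\rho)+o(1))\sigma^2$. Lemma 3.5(iii) gives $E\|e\|_1=\sqrt{2/\pi}\,E\int S(e)+o(\sigma)$, and $\int S(e)\le\|e\|$. Therefore, uniformly on $W$,
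$$E\min_{g\in\mathcal G}\|f-g\|_1\le\big(\sqrt{2/\pi}+O(\rho)+o(1)\big)\sigma .$$

Let $Z_g$ be the number of points of $N_0$ above the graph of $g$, and let $\hat f$ minimize $\int g+2Z_g/(\rho n)$ over $\mathcal G$. Given $\mathcal G$, the variable $Z_g$ is Poisson with mean $z_g=\rho n\int(f-g)_+$, and the criterion has mean $\int f+\|f-g\|_1$. Since $e^{\pm\rho}-1\mp\rho\le\rho^2$, exponential moments show that
$$U=\max_{g\in\mathcal G}(|Z_g-z_g|-\rho z_g)$$
has mean at most $\rho^{-1}\ln(2|\mathcal G|)$. The definition of $\hat f$ entails
$$(1-2\rho)\|f-\hat f\|_1\le(1+2\rho)\min_{g\in\mathcal G}\|f-g\|_1+\frac{4U}{\rho n}.$$
The last term has mean at most $4\rho k/n+o(\sigma)=(O(\rho)+o(1))\sigma$. As $\rho$ is arbitrary, $\limsup R_n(W)/\sigma\le\sqrt{2/\pi}$. The loss being convex, the randomness of the thinning can be averaged out.

*Lower bound.* Let $\Lambda'=(1-\rho)\Lambda$, with weights $\lambda'_\nu$. Give the real Fourier coefficients of $f\in V$ independent centered normal laws, with variances
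$$\tau_\nu^2=\varepsilon\lambda'_\nu/(1-\lambda'_\nu)\le\varepsilon/\rho .$$
Then $\sum\omega_\nu^2\tau_\nu^2\le(1-\rho)Q$ and $\max\omega_\nu^2\tau_\nu^2=O(1/k)$. By Chebyshev's inequality, the event $\{f\in W,\ \|f\|^2\le2k\varepsilon/\rho\}$ has probability tending to one. Replace an estimate by $0$ whenever its $L_1$ norm exceeds $2\sqrt{2k\varepsilon/\rho}$. This does not increase its loss on that event, and the complement then contributes $o(\sigma)$ to its Bayes risk. Hence
$$R_n(W)\ge E\int\mathcal M(T_x)\,dx-o(\sigma).\tag{3.16}$$

Write $e=f-\bar f$. The posterior has a log-concave density with respect to the prior. By the Brascamp–Lieb inequality [3], a function of $f$ which is 1-Lipschitz for $\|\cdot\|_\tau$ has posterior variance at most one. The same holds for the exponential tilts of the posterior, so that $\langle\exp(e,h)_\tau\rangle\le\exp(\|h\|_\tau^2/2)$ for all $h\in V$.

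We first bound the entropy from below. For every $g\in V$,
$$\|e\|_\tau^2=\|f-g\|_\tau^2+2(e,g-\bar f)_\tau-\|g-\bar f\|_\tau^2 .$$
Let $g$ range over $\mathcal G'=\Lambda'\mathcal L\cup\{0\}$, which is built from the data. The exponential bound gives
$$E\|e\|_\tau^2\le E\min_{g\in\mathcal G'}\|f-g\|_\tau^2+2\ln(1+e^{\rho^3k}).$$
Lemma 3.6(ii), with $b_\nu^2=\lambda'_\nu(1-\lambda'_\nu)$, yields
$$E\big(\|f-\Lambda'(f+\xi)\|_\tau^2;\ f\in W\big)\le\sum(1-\lambda'_\nu)^2+(1+O(\rho))\sum\lambda'_\nu(1-\lambda'_\nu)+o(k),$$
where the sums have $k$ terms. Since $\|\Lambda'h\|_\tau^2\le\|h\|^2/\varepsilon$, Lemma 3.6(i) shows that $\Lambda'(f+\xi)$ is at distance $o_P(\sqrt k)$ from $\mathcal G'$ for $\|\cdot\|_\tau$. The minimum over $\mathcal G'$ is at most $\|f\|_\tau^2$, and $\|f\|_\tau^2/k$ is uniformly integrable. So this approximation and the event $\{f\notin W\}$ cost $o(k)$, and
$$E\|e\|_\tau^2\le k-\sum\lambda_\nu+(O(\rho)+o(1))k .$$
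As $\sum\lambda_\nu\sim nJ\sigma$ by (3.4), Lemma 3.1 gives
$$E\int\mathcal E(T_x)\,dx\ge(J-O(\rho)-o(1))\,\sigma.\tag{3.17}$$

It remains to show that the posterior marginals are nearly normal. Let $e'$ be an independent posterior copy of $e$. We have $E(e,H)^4\le16E(f,H)^4\le48(\varepsilon/\rho)^2$. By Lemma 3.5(ii), both $e$ and $e-e'$ are diffuse.

For each $x$, the map $h\mapsto S(\Pi_Lh)(x)$ is a Euclidean seminorm, bounded by $2^{(m+L)/2}\|h\|$. Its posterior variance at $e$ or at $e-e'$ is therefore $O(2^{m+L}\varepsilon)=o(\sigma^2)$. Put $s(x)^2=\langle S(\Pi_Le)(x)^2\rangle$. Using also (3.6), we obtain
$$E\|S(e)-s\|^2+E\|S(e-e')-\sqrt2\,s\|^2=o(\sigma^2).$$
Let $\chi_x(t)=\langle\exp(ite(x)/\sigma)\rangle$ and $\chi^0_x(t)=\exp(-t^2s(x)^2/(2\sigma^2))$. Lemma 3.5(iii), applied to $e-e'$ and to $e$, shows that
$$E\int|\chi_x(t)|^2dx\qquad\text{and}\qquad E\int\chi_x(t)\chi^0_x(t)\,dx$$
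are both equal to $E\int\chi_x^0(t)^2dx+o(1)$. Hence $E\int|\chi_x(t)-\chi^0_x(t)|^2dx\to0$ for every $t$.

On the compact set of centered laws with variance below a given bound, $\mathcal M$ and $\mathcal E$ are weakly continuous, by Chebyshev's inequality and dominated convergence. The variables $s(x)^2/\sigma^2$ and $\langle e(x)^2\rangle/\sigma^2$ have bounded means under $P\otimes dx$. It follows that $(\mathcal M(T_x)-\gamma\mathcal E(T_x))/\sigma\to0$ in probability. This variable is bounded by a multiple of $\langle e(x)^2\rangle^{1/2}/\sigma$, so it also tends to zero in mean. With (3.16) and (3.17),
$$\liminf R_n(W)/\sigma\ge\gamma J-O(\rho)=\sqrt{2/\pi}-O(\rho).$$
Letting $\rho\to0$ ends the proof. ∎

**Proof of Theorem 2.** We use the Lebesgue prior. The pointwise posterior median is equivariant under shifts. Its risk is thus constant, and by (3.1) it equals $E\int\mathcal M(T_x)dx$.

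Under the uniform prior on a large ball, the posterior is $q_N$ conditioned on the ball. Recenter it at the true parameter. As the distance from this parameter to the boundary of the ball grows, the posterior converges in total variation to the unconditioned one. This distance tends to infinity in prior probability with the radius. By Fatou's lemma, the lower limit of the Bayes risks is at least $E\int\mathcal M(T_x)dx$. Hence
$$R_n(V)=E\int\mathcal M(T_x)\,dx .$$
The marginals of $q_N$ are log-concave, and Lemmas 3.1 and 3.2 give the two bounds.

If $V$ has a basis of non negative functions with disjoint supports, $q_N$ is a product of exponential densities, and the lower bound is reached.

Conversely, assume that it is reached. By Lemma 3.2, there is a configuration $N$ satisfying (3.2) such that, for almost every $x$, the posterior law of $f(x)$ is exponential on some half-line $[a_x,\infty)$. The density $q_N$ is upper semicontinuous with exponential tails. By Fatou's lemma, the integral of $q_N/|\varphi(x)|$ over the hyperplane $\{f_\theta(x)=a_x\}$ is at least $p_x(a_x+)=1/(\bar f(x)-a_x)$. So $\varphi(x)$ is an inner normal to a facet of $\mathcal P$, and this facet contributes at least $1$ to the sum (3.2).

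That sum equals $k$. Thus $\varphi$ takes its values, almost everywhere, on at most $k$ half-lines. These span $\mathbb R^k$, since the $\varphi_l$ are linearly independent. A change of basis which turns them into the positive coordinate axes provides the required basis of $V$.

Finally, if $V$ is spanned by functions with zero integrals and disjoint supports, the posterior is uniform on a box. Then $\mathcal M=\mathcal E$ and $R_n(V)=k/n$, which justifies the remark on the factor $1.1$. ∎
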